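\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{bm,amssymb,mathtools,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\p}{\bm{p}}
\newcommand{\g}{\bm{g}}
\newcommand{\bb}{\bm{b}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\title{Learning Halfspaces With Logarithmically Many\\ Rounds of Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{ABSTRACT}
With membership queries, a halfspace in $\R^n$ can be learned to error $\epsilon$ from about $n\log(1/\epsilon)$ labels under any distribution. The known algorithms are highly sequential: even if polynomially many queries may be asked at once, their analyses need a number of rounds that is at least linear in $n$. We show that logarithmically many rounds suffice. For every fixed $\eta>0$, we give a deterministic algorithm that uses $O(\log(n/\epsilon))$ rounds of $O(n^{1+\eta})$ queries. It works for every given distribution, with no assumption on margin or precision. In particular, it locates a point among $N\ge n$ arbitrary hyperplanes in $O(\log N)$ rounds. We also determine the optimal number of rounds for this problem, up to a factor $O(\log n)$, for every larger batch size.

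\section{INTRODUCTION}
A learner with \textbf{membership queries} may ask for the label of any point it constructs. The attraction of this model is an exponential gain: the number of labels grows like $\log(1/\epsilon)$ instead of $1/\epsilon$. Kelner \cite{Kelner} obtained this gain for homogeneous halfspaces with a simple deterministic algorithm. It encloses the consistent hypotheses in a simplex and cuts one edge of the simplex with each query. The guarantee covers the uniform distribution on the sphere and distributions with a margin. Hopkins, Kane, Lovett and Mahajan \cite{HKLM} obtained the gain for all distributions, with a randomized algorithm.

The gain comes from adaptivity, which has its own cost. Labels are usually collected in batches, and each \textbf{round} means waiting for an annotator or an experiment. Passive learning takes one round. The algorithm of \cite{Kelner} takes one round per bisection, and the round bounds that follow from the known distribution-free algorithms are at least linear in $n$. A counting argument shows that order $\log(1/\epsilon)/\log n$ rounds are necessary when batches have polynomial size. We ask whether the additional factor of $n$ is necessary too.

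There is a natural reason to suspect that it is. The target may have $n$ components of vastly different magnitudes, in directions that are unknown in advance. Each component hides the smaller ones, so it seems that they must be uncovered one after another. We show that they can be handled in parallel.

We prove the following results.
\begin{enumerate}
\item For every distribution and every fixed $\eta>0$, $O(\log(n/\epsilon))$ rounds of $O(n^{1+\eta})$ queries determine the labels of all but an $\epsilon$ fraction of the distribution (Theorem \ref{main}). The dependence of the number of rounds on the dimension drops from linear to logarithmic, and the total number of labels stays almost linear in $n$. As in \cite{Kelner}, the bound holds on every run.
\item For batches of any size $q$ with $C_\eta n^{1+\eta}\le q\le N$, the number of rounds needed to label $N$ arbitrary points is at least $\Omega(\log N/\log q)$ and at most $O(\log n\cdot\log N/\log q)$ (Theorem \ref{large}). The lower bound is the counting argument. For large batches the upper bound needs a second algorithm, which is given in the appendix.
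\end{enumerate}
We count queries and rounds, and make no claim about running time.

\section{RELATED WORKS}

\subsection*{ACTIVE LEARNING OF HALFSPACES}
Henrich and Obermayer \cite{HO} and Kelner \cite{Kelner} learn by subdividing a simplex along its longest edge. Margin-based algorithms \cite{BBZ,BL} work in $O(\log(1/\epsilon))$ batches, but require a uniform or log-concave distribution. Kane, Lovett, Moran and Zhang \cite{KLMZ} label a pool by repeatedly sorting a sample with comparison queries and inferring other labels from it. A batch version of this scheme appears in \cite{BHYY}. These comparison-based bounds for halfspaces depend on the bit length or the margin of the data. We use the same outer loop of sampling and inference, and our bounds depend on neither.

\subsection*{POINT LOCATION}
Labeling $N$ points with membership queries is dual to locating a point in an arrangement of $N$ hyperplanes with a linear decision tree. After the work of Meyer auf der Heide \cite{MadH} and Meiser \cite{Meiser}, the number of queries was reduced to $\tilde O(n^2\log N)$ by Ezra and Sharir \cite{ES}, and to $\tilde O(n\log N)$, with bounded error, in \cite{HKLM}. See \cite{BLMSS,Sharma} for recent variants with restricted queries.

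These algorithms were not designed to save rounds. Those of \cite{Meiser,ES} build a cell around the unknown point one dimension at a time. Those of \cite{KLM,HKLM} repeat a step that may label only an $O(1/n)$ fraction of the remaining points. To our knowledge, no bound sublinear in $n$ was known for the number of rounds on arbitrary real data, even with batches of polynomial size.

The closest work is \cite{HKLM}, from which we take an important idea. After a suitable change of coordinates, the $k/n$ fraction of points with the largest margin can be treated in $O(k)$ dimensions. In \cite{HKLM} this is done at a gap in the margins, so the target dictates $k$, and the smaller problem is solved immediately. Our reduction needs no gap. It applies to a fixed fraction of a sample and produces an exact smaller instance of the same problem, which is solved in parallel with the rest.

Our rescaling is a form of the transform of Barthe and Forster \cite{Barthe,Forster}, which we analyze by volume sampling \cite{DRVW}. We also use the quantile method of Munro and Paterson \cite{MP} and the sample compression argument of Littlestone and Warmuth \cite{LW}. The appendix combines tournaments, minimax and $\epsilon$-nets in the manner of \cite{ABKKW}.

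\section{PRELIMINARIES AND NOTATION}
Let $n\ge2$. The target is an unknown $\w\in\R^n$. The label of $\x$ is $+1$ if $\w\cdot\x\ge0$, and $-1$ otherwise. In one round the learner submits a batch of points and receives all their labels. The batch may depend only on earlier rounds and on the data distribution $\mu$, an arbitrary Borel probability measure that is given to the learner. Unknown distributions are treated in Corollary \ref{pool}.

We call $\w\cdot\z$ the \emph{value} of $\z$, and we call $\z$ \emph{positive} if its value is strictly positive. Querying $\z$ and $-\z$ tells us whether the value is positive, zero or negative. Doing so for $\z-c\z'$ compares the ratio of the values of two positive vectors with $c$.

Collections of vectors are indexed and may contain repetitions. We write $\rank S=\dim\spn S$, and $\cone G$ for the set of nonnegative combinations of $G$. When a basis $B$ is fixed, $z_{\bb}$ is the coordinate of $\z$ on $\bb\in B$.

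A \emph{certificate} consists of a finite set $G$ of positive vectors and a subspace $Z$ on which all values are zero. Its \emph{region} is
\[
\cone G\ \cup\ (-\cone G)\ \cup\ Z .
\]
A certificate determines the label of every point of its region.

\section{ALGORITHM}
The learner labels a sample and multiplies each point of nonzero value by its label. This gives a collection $S$ of positive vectors. It then looks for a cone with \emph{few} positive generators that contains $S$. If the cone has a short description, its region must contain most of the distribution, and the learner repeats the process on what is left.

To find the cone, we rescale the vectors and choose a pivot $\p$, so that a small fraction $A$ of the vectors lie above $\p$ in the order of values. The rescaling guarantees a well-conditioned basis $B$ that has only a small fraction of its members in $A$. For every other $\bb\in B$, we estimate the value of $\bb$ relative to that of $\p$ by queries $\bb-c\p$. When $B$ is a basis of $\R^n$ that contains $\p$, such a query cuts one edge of the simplex of hypotheses consistent with $B$ and passes through its other vertices, as in \cite{Kelner}. Here many edges are cut at once.

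The estimates allow us to replace these basis vectors by multiples of $\p$ in every member of $A$, while keeping it positive. This leaves two independent problems. One has much smaller rank, and the other has fewer vectors.

Fix $0<\gamma\le1/10$ and put
\[
\alpha=48^{-1-1/\gamma},\qquad m=\lceil C_\gamma n^{1+4\gamma}\rceil,\qquad
s=\big\lceil\max\{m^\gamma,\ 3/(\alpha\gamma)\}\big\rceil ,
\]
where $C_\gamma=2^{O(1/\gamma)}$ is chosen in Lemma \ref{sample}.

\begin{algorithm}[H]
\KwIn{A collection $S$ of $\ell$ positive vectors}
\KwResult{A set of positive vectors whose cone contains $S$}
\lIf{$\ell\le1/\alpha$}{\Return $S$}
\lIf{$\rank S=1$}{\Return one member of $S$}
Choose $S^\circ\subseteq S$ and its scale factors by Lemma \ref{rescale}. Steps 4 and 5 use the rescaled vectors\;
Find $\p\in S^\circ$ and the set $A$ of members of $S^\circ$ above it, with $\alpha\ell\le|A|\le3\alpha\ell$ (Lemma \ref{pivot})\;
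Take the basis $B$ that Lemma \ref{rescale} provides for $A$. Obtain a set $G_0$ and a map $F$ from Lemma \ref{elim}\;
In parallel, compute $G_1=\textsc{Enclose}(F(A))$ and $G_2=\textsc{Enclose}(S\setminus A)$, using the unscaled vectors\;
\Return $G_0\cup G_1\cup G_2$
\caption{\textsc{Enclose}}
\end{algorithm}

\begin{algorithm}[H]
\KwIn{A distribution $\mu$ and an error bound $\epsilon$}
\KwResult{The labels of all points outside a set $W$ with $\mu(W)\le\epsilon$}
$W\gets\R^n$\;
\While{$\mu(W)>\epsilon$}{
Choose $\x_1,\dots,\x_m$ by Lemma \ref{sample} for $\mu$ conditioned on $W$, and query every $\pm\x_i$\;
Let $Z$ be the span of the $\x_i$ of value zero. Let $S$ consist of the other $\x_i$, multiplied by their labels\;
$G\gets\textsc{Enclose}(S)$\;
Label the region of $(G,Z)$ and remove it from $W$\;
}
\caption{Batch Learner}
\end{algorithm}

\section{LABEL AND ROUND BOUND ANALYSIS}

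\begin{theorem}[Bounds For Batch Learner]\label{main}
Let $0<\eta\le1$ and $0<\epsilon<1$, and set $\gamma=\eta/10$. For every distribution $\mu$ and every target, Batch Learner correctly labels a set of measure at least $1-\epsilon$. It uses at most
\[
2^{O(1/\eta)}\log(n/\epsilon)\ \text{ rounds, each with at most }\ 2^{O(1/\eta)}n^{1+\eta}\ \text{ queries.}
\]
\end{theorem}

We first justify the three steps of \textsc{Enclose}. We then bound the size of its recursion tree, and show that its output generalizes from the sample to the distribution.

\begin{lemma}[Elimination]\label{elim}
Let $\p$ be positive, let $B$ be a linearly independent set of at most $k$ positive vectors, and let $A\subseteq\spn B$. Put $J=B\setminus(A\cup\{\p\})$. Suppose that for some $M\ge1$, all $\z\in A$ and all $\bb\in J$,
\[
\w\cdot\z\ge\tfrac12\,\w\cdot\p,\qquad \w\cdot\bb\le2\,\w\cdot\p,\qquad |z_{\bb}|\le M .
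\]
Let $h=1/(8kM)$ and $a_{\bb}=\lfloor(\w\cdot\bb)/(h\,\w\cdot\p)\rfloor\in[0,16kM]$ for $\bb\in J$. Then $B$, $J$, $\p$ and the integers $a_{\bb}$ determine a set $G_0\ni\p$ of at most $2k+1$ positive vectors, and a positively homogeneous map $F$ on $\spn B$, such that
\[
\rank F(A)\le|B\cap A|+1,
\]
and every $\z\in A$ satisfies
\[
\z-F(\z)\in\cone G_0,\qquad \tfrac12\,\w\cdot\z\le\w\cdot F(\z)\le\w\cdot\z .
\]
\end{lemma}

\begin{proof}
For $\bb\in J$ define
\[
\g_{\bb}^+=\bb-(a_{\bb}-1)h\p,\qquad \g_{\bb}^-=(a_{\bb}+1)h\p-\bb .
\]
Both vectors are positive. Their sum is $2h\p$, so each has value less than $2h\,\w\cdot\p$. Let $G_0$ consist of these vectors and $\p$, and put
\[
F(\z)=\z-\sum_{\bb\in J:\,z_{\bb}>0}z_{\bb}\,\g_{\bb}^+-\sum_{\bb\in J:\,z_{\bb}<0}|z_{\bb}|\,\g_{\bb}^- .
\]
Each term $z_{\bb}\bb$ with $\bb\in J$ is replaced by a multiple of $\p$. Hence $F(\z)$ lies in the span of $(B\cap A)\cup\{\p\}$. For $\z\in A$, the subtracted value is nonnegative and at most $kM\cdot2h\,\w\cdot\p=\frac14\w\cdot\p\le\frac12\w\cdot\z$.
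\end{proof}

The integer $a_{\bb}$ is found by queries $\bb-ah\p$ with integer $a$. Since $F$ is positively homogeneous, the conclusions also hold for positive multiples of the members of $A$.

The rescaling must be chosen before $A$ is known, so it has to work for every $A$. It must also have a short description, although the scale factors can be arbitrarily large.

\begin{lemma}[Rescaling]\label{rescale}
Let $S$ consist of $\ell\ge12$ nonzero vectors $\z_i$ and have rank $k$. There are $S^\circ\subseteq S$ with $|S^\circ|\ge\ell/2$, and factors $r_i>0$ for its members, with the following properties.
\begin{enumerate}
\item[(a)] For every $A\subseteq S^\circ$ there is a basis $B\subseteq S^\circ$ of $\spn S^\circ$ with $|B\cap A|\le8k|A|/\ell$, such that every $r_i\z_i$ has coordinates of absolute value at most $\ell^5$ in the rescaled basis $B$.
\item[(b)] Any $k+1$ of the factors can be recovered, by a fixed rule, from a list of $O(k)$ members of $S$ and $O(k\log\ell)$ further bits.
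\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choice of $S^\circ$.} Let $\lambda=\ell/(2k)$. Choose a subspace $U\subseteq\spn S$ that minimizes $|S\setminus U|+\lambda\dim U$, and let $S^\circ=S\cap U$. Comparison with $\spn S$ gives $|S\setminus U|\le\lambda k=\ell/2$. Comparison with $\spn(S^\circ\setminus A)$ gives
\begin{equation}\label{pack}
\dim U-\rank(S^\circ\setminus A)\le|A|/\lambda\qquad\text{for all }A\subseteq S^\circ .
\end{equation}
In particular, $S^\circ$ spans $U$. Below, a basis means a basis of $U$ contained in $S^\circ$, and we identify vectors with their indices.

Some probability distribution on bases contains each index with probability at most $1/\lambda$. Otherwise, by separation, there are weights $y_i\ge0$ such that every basis has weight greater than $\sum_iy_i/\lambda$. Choose a basis greedily in order of increasing weight. For $A_\tau=\{i:y_i>\tau\}$, this basis has exactly $\dim U-\rank(S^\circ\setminus A_\tau)$ members in $A_\tau$. Integrating \eqref{pack} over $\tau\ge0$ bounds its weight by $\sum_iy_i/\lambda$, a contradiction. Let $\pi_i\le1/\lambda$ be the inclusion probabilities of such a distribution.

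\emph{A first rescaling.} Fix a volume form on $U$ and consider
\[
f(t)=\ln\Big(\sum_B\det(B)^2\exp\sum_{i\in B}t_i\Big)-\sum_i\pi_it_i .
\]
Since $\sum_i\pi_it_i\le\max_B\sum_{i\in B}t_i$, the smooth function $f$ is bounded below. Its gradient is therefore arbitrarily small at some points. Choose $t$ with $\partial_if(t)\le1/\lambda$ for all $i$, and rescale $\z_i$ by $e^{t_i/2}$.

Draw a basis $B$ with probability $P(B)$ proportional to its squared determinant after rescaling. Since $\partial_if=\Pr[i\in B]-\pi_i$, we have $\Pr[i\in B]\le2/\lambda$. Hence $\mathbb E|B\cap A|\le4k|A|/\ell$. By Cramer's rule, the rescaled coordinates of $\z\notin B$ satisfy $z_{\bb}^2=P(B-\bb+\z)/P(B)$. Every basis arises from at most $k\ell$ such exchanges, so
\[
\mathbb E\sum_{\z\notin B}\sum_{\bb\in B}z_{\bb}^2\le k\ell\le\ell^2 .
\]
By Markov's inequality, for each $A$ some basis has $|B\cap A|\le8k|A|/\ell$ and gives all rescaled vectors coordinates of absolute value at most $2\ell$. Call a basis with the latter property \emph{good}.

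\emph{Stability.} Fix a good basis $B_0$. Let row $i$ of the matrix $Y^0$ hold the coordinates of $\z_i$ in $B_0$ before rescaling, and let $Y$ be the same matrix after rescaling. Let $\delta=1/(4\ell^3)$. Consider the matrices
\[
Y'_{ij}=r_ic_jY^0_{ij},\qquad r_i,c_j>0,
\]
that satisfy, for each nonzero entry,
\begin{equation}\label{grid}
\delta\lfloor|Y_{ij}|/\delta\rfloor\ \le\ |Y'_{ij}|\ \le\ \delta\lfloor|Y_{ij}|/\delta\rfloor+\delta .
\end{equation}
The matrix $Y$ is one of them. We claim that the row factors $r_i$ of any of them satisfy (a).

Let $B$ be good, and let $Y_B$ be the square submatrix with rows in $B$. The entries of $Y_B^{-1}$ are the rescaled coordinates of $B_0$ in $B$, so its operator norm is at most $2\ell^2$. Also $\|Y'_B-Y_B\|\le\ell\delta=1/(4\ell^2)$. It follows that $\|(Y'_B)^{-1}\|\le4\ell^2$. Each row $Y'_i$ has norm at most $3\ell^{3/2}$. The coordinate vector of $r_i\z_i$ in the basis $(r_j\z_j)_{j\in B}$ is $Y'_i(Y'_B)^{-1}$, and its norm is at most $12\ell^{7/2}\le\ell^5$. This proves the claim.

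\emph{A short description.} Form the bipartite graph on rows and columns whose edges are the nonzero entries. Call an edge \emph{tight} if one of its inequalities in \eqref{grid} is an equality. Choose $(r,c)$ so that the graph of tight edges has as few components as possible.

These components are the components of the whole graph. Indeed, suppose that an edge leaves a tight component. Multiply the row factors of that component by $\rho$, and divide its column factors by $\rho$. Only entries on edges leaving the component change. Move $\rho$ away from $1$ in the direction that increases the absolute value of the chosen entry. Some leaving edge becomes tight, and at the first such moment the number of components drops, a contradiction.

By the same operation we may make $c_j=1$ for one root column in each component. Choose a spanning forest of tight edges with these roots. Each of its edges gives an equation
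\[
r_ic_j|Y^0_{ij}|=a\delta,\qquad a\in\{1,\dots,8\ell^4+1\}.
\]
A factor $r_i$ is determined by the equations on its path to the root. There are at most $k$ columns. Thus the paths from $k+1$ given rows contain at most $k$ other rows, each the parent of a column, and at most $3k+1$ edges. To recover the factors it suffices to list $B_0$, the vectors of these rows, the roots, the edges and their integers $a$. This proves (b).
\end{proof}

\begin{lemma}[Pivot]\label{pivot}
Let $1/\alpha<\ell\le m$. Order the rescaled members of $S^\circ$ by value, breaking ties by index. Step 4 of \textsc{Enclose} can be carried out in $O(1/\gamma)$ rounds of $O(\ell s^2)$ queries.
\end{lemma}

\begin{proof}
We follow \cite{MP}. Start with the list $S^\circ$, in which every item has weight $\omega=1$. While the list has more than $s^2$ items, divide it into blocks of size $s^2$, the last possibly smaller. Sort all blocks in one round by comparing all pairs within each block. Keep the $s$-th, $2s$-th, \dots\ largest items of each block, and multiply $\omega$ by $s$. There are at most $\log\ell/\log s\le1/\gamma$ passes.

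Consider a pass on a list of length $\ell'>s^2$. We have $\omega\ell'\le\ell$, and there are at most $2\ell'/s^2$ blocks. For any threshold, the total weight at or above it does not increase. It decreases by less than $s\omega$ in each block, and so by at most $2\ell/s$ in all. The new item weight is at most $\ell/s$.

The final list has total weight at least $\ell/2-2\ell/(\gamma s)\ge2\alpha\ell$. Sort it, and let $\p$ be the first item from the top at which the accumulated weight reaches $2\alpha\ell$. The number of members of $S^\circ$ strictly above $\p$ is then between $2\alpha\ell-1$ and $2\alpha\ell+3\ell/(\gamma s)$. This interval lies in $[\alpha\ell,3\alpha\ell]$. One more round compares every member with $\p$.
\end{proof}

The next lemma shows that the two recursive calls together lose a fixed fraction of a potential, although only one of them is guaranteed to reduce the rank.

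\begin{lemma}\label{tree}
On at most $m$ positive vectors, \textsc{Enclose} is correct and uses $O(\alpha^{-1}\gamma^{-1}\log m)$ rounds of $O(ms^2)$ queries. The sum of the ranks over the internal nodes of its recursion tree is at most $4\alpha^{-1}m^{1/2}n^{1/2+\gamma}$.
\end{lemma}

\begin{proof}
Consider an internal node with $\ell$ vectors and rank $k$. The hypotheses of Lemma \ref{elim} hold for the rescaled vectors with $M=\ell^5$. Hence $F(A)$ is positive and $A\subseteq\cone(G_0\cup F(A))$. Correctness follows by induction.

The integers $a_{\bb}\le16m^6$ are found together by $s$-ary search, in $O(1/\gamma)$ rounds of $O(ks)$ queries. With Lemma \ref{pivot}, the node costs $O(1/\gamma)$ rounds of $O(\ell s^2)$ queries. Both children have at most $(1-\alpha)\ell$ vectors, so the depth is $O(\alpha^{-1}\log m)$. Nodes at the same depth have at most $m$ vectors in total, and we process them simultaneously. This gives the bounds on rounds and queries.

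Define $\Phi(S)=|S|^{1/2}(\rank S)^{1/2+\gamma}$ if $\rank S\ge2$, and $\Phi(S)=0$ otherwise. By Lemmas \ref{elim} and \ref{rescale}, $\rank F(A)\le1+24\alpha k$. If this rank is at least $2$, it is at most $48\alpha k$. In either case,
\[
\Phi(F(A))\le(3\alpha)^{1/2}(48\alpha)^{1/2+\gamma}\,\Phi(S)=12\alpha(48\alpha)^\gamma\,\Phi(S)=\frac\alpha4\,\Phi(S).
\]
Also $\Phi(S\setminus A)\le\sqrt{1-\alpha}\,\Phi(S)\le(1-\alpha/2)\Phi(S)$. Since $k\le\ell$,
\[
\Phi(S)-\Phi(F(A))-\Phi(S\setminus A)\ge\frac\alpha4\,\Phi(S)\ge\frac\alpha4\,k .
\]
Summing over the internal nodes finishes the proof.
\end{proof}

\begin{lemma}[One sample for all targets]\label{sample}
For a suitable $C_\gamma=2^{O(1/\gamma)}$ and every distribution $\nu$, there are points $\x_1,\dots,\x_m$ with the following property. For every target, the region that Batch Learner computes from these points has $\nu$-measure at least $1-n^{-\gamma/2}$.
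\end{lemma}

\begin{proof}
We encode the region by a bit string. Every vector in the recursion descends from one $\pm\x_i$, and we name it by its index and sign. The string lists a basis of $Z$ taken from the sample, the shape of the tree, and the vectors returned at each leaf. For each internal node it lists $B$, $J$, $\p$, the integers $a_{\bb}$, and the data of Lemma \ref{rescale}(b) for the scale factors of $B\cup\{\p\}$.

An internal node of rank $k$ costs $O(k\log m)$ bits, and a leaf costs $O(\alpha^{-1}\log m)$ bits. There is one more leaf than there are internal nodes. By Lemma \ref{tree}, the length of the string is at most an integer
\[
L=O\big(\alpha^{-2}m^{1/2}n^{1/2+\gamma}\log m\big).
\]

The region can be decoded from the string and the sample points that it names. To see this, proceed from the root. A named vector at a node is obtained from its $\pm\x_i$ by applying the maps $F$ of those ancestors at which the path enters the first recursive call. These maps have already been decoded. The record of the node then gives the needed scale factors, and hence its own $G_0$ and $F$. The decoder uses neither $\w$ nor any unnamed sample point. If one of its operations is undefined, it outputs the empty set.

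Let $\epsilon_0=4L/m$. Then
\[
\epsilon_0=O\big(\alpha^{-2}C_\gamma^{-1/2}n^{-\gamma}(\log C_\gamma+\log n)\big).
\]
Since $\ln n\le(2/\gamma)n^{\gamma/2}$, some $C_\gamma=2^{O(1/\gamma)}$ makes $\epsilon_0\le n^{-\gamma/2}$. In particular, $L\le m/2$.

Now draw the sample independently from $\nu$. Fix a string and condition on the at most $L$ points that it names. If the decoded region has measure less than $1-\epsilon_0$, it contains all the other points with probability at most $(1-\epsilon_0)^{m-L}\le e^{-2L}$. There are fewer than $2^{L+1}$ strings, and $2^{L+1}e^{-2L}<1$. So there is a sample for which every decoded region that contains the whole sample has measure at least $1-\epsilon_0$. For every target, the region computed by the algorithm is of this kind.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Every label assigned by the algorithm comes from a certificate, so it is correct. By Lemma \ref{sample}, each iteration multiplies $\mu(W)$ by at most $n^{-\gamma/2}$. The number of iterations is therefore at most
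\[
1+\frac{2\log(1/\epsilon)}{\gamma\log n}.
\]
By Lemma \ref{tree}, each iteration takes $2^{O(1/\gamma)}\log n$ rounds. The product is $2^{O(1/\gamma)}\log(n/\epsilon)$. The size of a batch is
\[
O(ms^2)\le2^{O(1/\gamma)}n^{(1+4\gamma)(1+2\gamma)}\le2^{O(1/\eta)}n^{1+\eta}. \qedhere
\]
\end{proof}

\begin{corollary}\label{pool}
Fix $\eta>0$. Any $N\ge n$ points of $\R^n$ can be labeled deterministically in $O(\log N)$ rounds of $O(n^{1+\eta})$ queries. Given only unlabeled samples from an unknown distribution, one can learn a halfspace of error at most $\epsilon$, with probability $1-\delta\ge3/4$, in $O(\log(n/\epsilon)+\log\log(1/\delta))$ such rounds.
\end{corollary}

\begin{proof}
For the first claim, apply Theorem \ref{main} to the uniform distribution on the points, with error $1/(2N)$. For the second, label a sample of size $O((n\log(2/\epsilon)+\log(1/\delta))/\epsilon)$ and return any consistent halfspace \cite{BEHW}.
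\end{proof}

Taking $\eta=1/\log\log n$ in Theorem \ref{main} gives $(\log n)^{O(1)}\log(2/\epsilon)$ rounds and $n^{1+o(1)}\log(2/\epsilon)$ labels in total.

\begin{remark}
The usual counting argument shows that the bound for $N$ points is close to optimal. Points in general position have at least $2\binom{N-1}{n-1}\ge2(N/n)^{n-1}$ labelings \cite{Cover}. By Sauer's lemma, a batch of at most $q$ queries, with $q\ge n$, has at most $(eq/n)^n$ possible answers. So an algorithm with $r$ rounds, even a randomized one that succeeds with probability $1/2$, must satisfy
\begin{equation}\label{lower}
r\ge\frac{\log(N/n)}{2\log(eq/n)} .
\end{equation}
It must also make at least $(n-1)\log_2(N/n)$ queries in total.
\end{remark}

\section{CONCLUSION}
The exponential gain of membership queries for halfspaces is available under every distribution with $O(\log(n/\epsilon))$ rounds and an almost linear number of queries per round. The appendix extends the round bound to larger batches. Throughout this range a factor $O(\log n)$ separates our upper bound from \eqref{lower}. We do not know whether this factor is necessary.

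\section{Appendix}
\subsection*{Round bound for large batches}

\begin{theorem}\label{large}
Fix $\eta>0$. There is a constant $C_\eta$ such that, for every batch size $q\ge C_\eta n^{1+\eta}$ and every given distribution, a deterministic learner labels all but an $\epsilon$ fraction of the distribution in
\[
O\Big(\log n\cdot\Big(1+\frac{\log(1/\epsilon)}{\log q}\Big)\Big)
\]
rounds. For $N\ge q$, the optimal worst-case number of rounds for labeling $N$ points is at least $\Omega(\log N/\log q)$ and at most $O(\log n\cdot\log N/\log q)$. The implied constants depend only on $\eta$.
\end{theorem}

The depth of \textsc{Enclose} grows with the sample size, because one recursive call may keep the full rank. With large batches we can halve the rank for \emph{all} the vectors at once.

We use two published results. First, for a set system of VC dimension $d\ge1$, a probability measure and $0<\beta\le1/2$, some $O((d/\beta)\log(1/\beta))$ points meet every set of measure at least $\beta$ \cite{HW,BEHW}. Such points are called a $\beta$-net. Second, convex hulls of $K\ge2$ points in $\R^n$ have VC dimension $O(n^2K\log K)$ \cite{Kup}. The same bound holds for cones with $K$ generators, since on a finite set $\cone G$ agrees with the convex hull of $\{0\}\cup\rho G$ for large $\rho$.

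Let $\z_1,\dots,\z_\ell$ be positive vectors of rank $k\ge2$, and put
\[
v_i=\log_2\frac{\w\cdot\z_i}{\w\cdot\z_1}.
\]
For an index $p$ and $t\in\mathbb Z^\ell$ with $t_p=0$, let $B_{p,t}$ be a basis of largest volume among the vectors $2^{-t_j}\z_j$, subject to containing the index $p$. Ties are broken by a fixed rule. By Cramer's rule, all these vectors have coordinates of absolute value at most $1$ on $B_{p,t}\setminus\{p\}$.

\begin{definition*}
A \emph{split} is a triple $(p,t,A)$ with $A\subseteq\{1,\dots,\ell\}\setminus\{p\}$ and $|B_{p,t}\cap A|\le(k-1)/2$, such that
\[
v_j-v_p>t_j-1\quad(j\in A),\qquad v_j-v_p<t_j+1\quad(j\notin A).
\]
A set $\Theta$ of integers \emph{succeeds} for $v$ if the indices can be partitioned into sets $S_1,S_2,\dots$ with
\[
\sum_i|S_i|^{2/3}\le20\,\ell^{2/3},
\]
where each $S_i$ is contained in $A\cup\{p\}$ for some split with $t\in\Theta^\ell$.
\end{definition*}

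A split satisfies the hypotheses of Lemma \ref{elim} for the vectors $2^{-t_j}\z_j$, with $M=1$. It therefore reduces $A$ to rank at most $(k+1)/2$. Success depends only on the comparisons of the differences $v_j-v_p$ with the numbers $\theta\pm1$, for $\theta\in\Theta$. These take one round of $O(\ell^2|\Theta|)$ queries.

\begin{lemma}\label{thresholds}
For any $\z_1,\dots,\z_\ell$ as above and any integer $R\ge1$, there is a set of $O(\ell^6\log\ell)$ integers that succeeds for every $v\in[-R,R]^\ell$. The implied constant does not depend on $R$.
\end{lemma}

\begin{proof}
We first show that, for every finitely supported distribution on $[-R,R]^\ell$, some set of at most $200\ell^5$ integers succeeds with probability at least $1/2$. A \emph{player} is an independent draw from this distribution, rounded down in each coordinate, together with a uniform random tag in $[0,1]$. Player $0$ comes from the target $v$. Draw players $1,\dots,10\ell$ as its opponents. Draw $H=200\ell^3$ further players, and let $\Theta$ consist of all differences between two coordinates of one of them, including $0$.

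For each index $p$, we define a match between two players with integer vectors $a$ and $b$. The player with the smaller tag, say $a$, orders the indices lexicographically by $(a_j-b_j,j)$. The other uses the reverse order. Let $A_a$ and $A_b$ be the indices above $p$ in the two orders. They partition the indices other than $p$.

For each $j$, let $t_j$ be the least element of $\Theta$ in the closed interval with endpoints $a_j-a_p$ and $b_j-b_p$. If some interval has no such element, call the match \emph{void} and let both players win. Otherwise, $a$ wins if $|B_{p,t}\cap A_a|\le(k-1)/2$, and likewise for $b$. These two counts add up to $k-1$, so at least one player wins.

Suppose that player $0$, with vector $a=\lfloor v\rfloor$, wins a match that is not void. Then $a_j-a_p\ge t_j$ for $j\in A_a$, and $a_j-a_p\le t_j$ for the other $j$. Rounding changes each difference by less than $1$, so $(p,t,A_a)$ is a split for $v$.

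We bound three ways to fail.
\begin{enumerate}
\item \emph{Player $0$ has a void match.} Among $H+2$ independent and identically distributed numbers, sorted with random tie-breaking, two specified ones are adjacent with probability $2/(H+2)$. A union bound over the opponent, $p$ and $j$ gives probability at most $10\ell^3\cdot2/H=1/10$.
\item \emph{At some index, player $0$ wins no match.} At a fixed index, at most one of the players $0,\dots,i$ fails to win against any of the others. By exchangeability, player $0$ wins none of its first $i$ matches with probability at most $1/(i+1)$. The total probability is at most $\ell/(10\ell+1)<1/10$.
\item \emph{The partition is too fine.} Let $S_i$ be the set of indices at which the first win of player $0$ is against opponent $i$. By the preceding estimate, $\mathbb E\sum_{i\ge2^h}|S_i|\le\ell2^{-h}$. H\"older's inequality on each block $2^h\le i<2^{h+1}$, followed by Jensen's inequality, gives
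\[
\mathbb E\sum_i|S_i|^{2/3}\le\sum_{h\ge0}2^{h/3}(\ell2^{-h})^{2/3}<5\ell^{2/3}.
\]
So the sum exceeds $20\ell^{2/3}$ with probability at most $1/4$.
\end{enumerate}
Suppose that none of these events occurs. The order that player $0$ uses against opponent $i$ does not depend on $p$. Take $p$ to be the lowest member of $S_i$ in this order. The corresponding split has $S_i\subseteq A\cup\{p\}$. Hence $\Theta$ succeeds, and by averaging some fixed $\Theta$ succeeds with probability at least $1/2$.

There are finitely many sets $\Theta\subseteq\{-2R,\dots,2R\}$ of size at most $200\ell^5$. There are also finitely many patterns of comparisons between the differences of $v$ and the integers. By the minimax theorem, there is a distribution on these sets under which every $v\in[-R,R]^\ell$ has success probability at least $1/2$.

Finally, consider the set system that assigns to each $v$ the collection of sets $\Theta$ that succeed for it. Success for $d$ given sets is determined by the face containing $v$ in an arrangement of $O(d\ell^7)$ hyperplanes in $\R^\ell$. If these sets are shattered, then $2^d\le(Cd\ell^7)^\ell$ for an absolute constant $C$. So the VC dimension is $O(\ell\log\ell)$. A $\frac12$-net consists of $O(\ell\log\ell)$ sets $\Theta$, and their union succeeds for every $v$.
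\end{proof}

\begin{lemma}\label{fast}
Given at most $m$ positive vectors in $\R^n$, one can find $O(n^6m^{2/3})$ positive vectors whose cone contains them, deterministically, in $O(\log n)$ rounds of $O(m^9)$ queries.
\end{lemma}

\begin{proof}
We first obtain a finite bound on the ratios of values. Choose $\Gamma>1$ larger than the $\ell_1$ norm of the coordinates of any input vector in any independent set of input vectors whose span contains it. In one round, compare all pairwise ratios with $1$ and with $\Gamma$. Sort the vectors, and cut the list wherever the ratio of consecutive values exceeds $\Gamma$. A vector above a cut cannot lie in the span of the vectors below it, because its value is too large. So there are at most $n$ pieces. Within each piece all ratios are at most $\Gamma^m$.

We treat the pieces in parallel and recursively. A piece of rank $1$ needs one generator. For a piece of rank $k\ge2$, one round with the thresholds of Lemma \ref{thresholds} reveals a partition and its splits. A second round, with $O(k^2)$ queries per part, finds the integers of Lemma \ref{elim}. For each part $S_i$ we output $G_0$, which contains its pivot, and recurse on the images under $F$ of its other members. These have rank at most $(k+1)/2$. Values change by a factor of at most $2$, so a finite bound on the ratios is known at every stage.

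The quantity $k-1$ is at least halved at each stage, so the depth is at most $1+\log_2n$. Pieces at the same depth have at most $m$ vectors in total, which gives the bound on batch size. The sum of the $2/3$ powers of their sizes starts at no more than $n^{1/3}m^{2/3}$ and grows by a factor of at most $20$ per stage. This sum bounds the number of nonempty parts. Each part contributes $O(n)$ generators, so the total is
\[
O\big(n\cdot20^{\log_2n}\cdot n^{1/3}m^{2/3}\big)=O(n^6m^{2/3}). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{large}]
Let $m\ge C_1n^{40}$, where $C_1$ is a large absolute constant. A subspace is a cone with at most $2n$ generators. So the regions of certificates with $O(n^6m^{2/3})$ generators are unions of three cones of that size, and their complements have VC dimension $O(n^8m^{2/3}\log m)$. For any distribution, these complements have an $m^{-1/10}$-net of size
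\[
O\big(n^8m^{2/3+1/10}\log^2m\big)=O\big(m^{29/30}\log^2m\big)\le m .
\]
Run Batch Learner with such a net as its sample, and with Lemma \ref{fast} in place of \textsc{Enclose}. The region found in an iteration contains the net, so the unlabeled measure is multiplied by at most $m^{-1/10}$. An iteration takes $O(\log n)$ rounds of $O(m^9)$ queries.

If $q\ge C_2n^{360}$ for a large absolute constant $C_2$, we may take $m=\Theta(q^{1/9})$, and the stated bound follows. For smaller $q$ we have $\log q=O(\log n)$, and the bound follows from Theorem \ref{main}.

For $N$ points, take $\epsilon=1/(2N)$. The lower bound is \eqref{lower}, since $N\ge n^{1+\eta}$ implies $\log(N/n)\ge\frac{\eta}{1+\eta}\log N$.
\end{proof}

\end{document}
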